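# Commitment by Audit in Policy Transparency Games: Exact Equilibria and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Policy Transparency Game, a transparent player commits to a mixed action that her opponent observes exactly. An audit of a deployed policy yields only finitely many of its actions, and Bagwell's paradox shows that a rational opponent may ignore such evidence. We prove that audits can nevertheless deliver the value of mixed commitment. In almost every bimatrix game, some audit that publishes all its samples has an exact perfect Bayesian equilibrium whose payoffs are within $O(\varepsilon)$ of the Stackelberg payoffs. The construction uses no fines, commitment types or bounded rationality. We also determine the number of samples required when the optimal commitment is mixed. It is $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ in the worst case, and $\Theta(1/\varepsilon)$ in expectation if the auditor may withhold samples. The lower bounds hold for every audit and every equilibrium. Finally, one inequality decides whether the leader can use a single policy or must occasionally deploy a decoy.

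## 1 Introduction

Nguyen et al. (2026) ask when an algorithmic agent should make its policy transparent. Their Policy Transparency Games (PTGs) identify an auditable policy with a commitment: the opponent sees the mixed action and best-responds to it. The leader and follower payoffs that enter their wedges rest on this identification. So does much of the literature on Stackelberg security games, where the attacker is said to learn the defender's mixed strategy by watching it.

Suppose that a firm installs a randomized pricing rule and lets an auditor run it many times. A competitor reads the report and then acts. If the competitor knows which rule the firm installs in equilibrium, he attributes any surprising frequencies to chance. The firm may then prefer to install a different rule. This difficulty does not go away as the sample grows. Moreover, an optimal mixed commitment typically sits at a point where the competitor is indifferent, and every finite audit leaves nearby deviations that are profitable and almost undetectable.

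We ask whether sampling can support the Stackelberg outcome when both players are fully rational, and how many samples this takes. We answer both questions for generic two-player games. The main idea is that *the length of an audit can control the response to it*. We arrange beliefs so that the opponent takes one action after a short record and another after a long one. The auditor can then reward and punish while concealing nothing.

### 1.1 Related Work

**Mixed Commitment and Transparency.** Conitzer and Sandholm (2006) and von Stengel and Zamir (2010) developed commitment to mixed strategies, and Nguyen et al. (2026) made its observability a strategic choice. Bulinski et al. (2026) show that the optimal commitment is generically unique and, when mixed, relies on a tie that the follower could break against the leader. All assume exact observation.

**Imperfectly Observed Commitment.** Bagwell (1995) showed that slight noise destroys the value of commitment in pure equilibria. The closest predecessor of our result is van Damme and Hurkens (1997), who recovered the Stackelberg outcome through a mixed equilibrium in which the leader occasionally cheats. Güth et al. (1998) gave an extension to many players. Our decoys adapt that idea. These theorems concern finitely many commitments, which the signal identifies with probability close to one. No finite sample does this for a continuum of policies, and restricting the leader to a grid leaves deviations off the grid unchecked. In other settings, imperfect or costly observation can prevent approximation (Bhaskar, 2009; Morgan and Várdy, 2013).

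**Commitment Seen Through Samples.** An et al. (2012) give the follower an exogenous prior. Muthukumar and Sahai (2019) let him best-respond to empirical frequencies and obtain loss $\widetilde O(N^{-p})$ from $N$ samples, for every $p<1/2$. In these models his beliefs need not agree with the leader's strategy. Reputation results (Fudenberg and Levine, 1992) use exogenous commitment types, and Zhang and Li (2026) take the audited policy as installed by nature. Here the leader chooses the policy, and the follower's prior is her equilibrium strategy.

**Monitoring and Optional Stopping.** Our tests draw on tail punishments (Mirrlees, 1999) and two-threshold sequential monitoring (Georgiadis and Szentes, 2020), where a contract enforces the consequences. Persuasion by stopping a public experiment appears in Brocas and Carrillo (2007), with an exogenous state. We need the consequences to be best responses and the state to be optimally chosen.

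### 1.2 Contributions

First, we prove that a fully disclosed audit supports the mixed Stackelberg outcome, to any accuracy, in exact equilibrium (Theorem 1). To our knowledge, this was not previously known with any number of samples.

Second, we characterize the games in which a single deployed policy suffices (Theorem 2). In the remaining games, which contain an open set, no audit works without randomization over policies.

Third, we give matching upper and lower bounds on worst-case and expected audit length (Theorems 1 and 3). Enforcing a commitment to accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ expected samples, although estimating it to that accuracy takes order $\varepsilon^{-2}$.

### 1.3 Paper Organization

Section 2 defines audit games. Section 3 states the implementation results, and Section 4 the sample complexity. Section 5 gives an example, the consequence for PTGs, and the limits of the results. Appendix A contains the full proofs.

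## 2 Model and Preliminaries

### 2.1 Base Games

The leader and follower have finite action sets $I$ and $J$ and payoffs $A,B:I\times J\to[0,1]$. A *policy* is a point $x\in\Delta(I)$, and payoffs extend linearly in $x$. Let $BR(x)=\arg\max_{j\in J}B(x,j)$. The strong Stackelberg value is
$$L=\max\{A(x,j):x\in\Delta(I),\ j\in BR(x)\}.$$
We write $|\cdot|$ for the Euclidean norm and $e_i$ for the pure policy $i$.

### 2.2 Audit Games

**Definition 1 (Audit).** *An audit is a randomized procedure that draws independent samples from an unknown policy, stops almost surely after some number $\tau$ of them, and publishes a report from a countable set. It is* open *if the report contains the entire sample sequence.*

The audit is fixed and commonly known. The leader privately chooses a policy $x$, and the audit is run on it. The follower reads the report and chooses $j$. Payoffs are $A(x,j)$ and $B(x,j)$. As in a PTG, the leader cannot replace the policy after installing it.

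### 2.3 Equilibrium Concepts

The leader's strategy is a distribution $\mu$ over policies. Given the follower's strategy, let $U(x)=\mathbb E_x[A(x,j)]$ be her payoff from policy $x$.

**Definition 2 (Equilibrium).** *A strategy pair is an equilibrium if:*

1. *$\mu$ is concentrated on maximizers of $U$ over all of $\Delta(I)$;*
2. *after each report of positive probability, the follower best-responds to the posterior mean of $x$;*
3. *after any other report, he uses only actions that are best responses to some full-support policy.*

Our constructions give the follower a pure strategy, so they are weak perfect Bayesian equilibria. The lower bounds use only conditions 1 and 2.

### 2.4 Standing Assumptions

**Assumption 1 (SA1: Unique commitment).** *A unique pair $(x^*,b)$ attains $L$.* Write $S=\operatorname{supp}x^*$, $J^*=BR(x^*)$ and $F=B(x^*,b)$.

**Assumption 2 (SA2: Ties can be broken).** *For each $S'\subseteq I$, an action that is a best response somewhere in $\Delta(S')$ is the unique best response somewhere in $\Delta(S')$.*

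**Assumption 3 (SA3: Mixed commitment).** *We have $|S|\ge2$ and $W\ne L$, where*
$$W:=\max_{x\in\Delta(S)}\min_{j\in J^*}A(x,j).$$

The quantity $W$ is what the leader can secure against a follower who remains convinced that her policy is $x^*$.

**Lemma 1 (Genericity).** *For Lebesgue-almost every $(A,B)$, SA1 and SA2 hold, and either SA3 holds or $(x^*,b)$ is a pure Nash equilibrium.*

In the latter case no audit is needed. We assume SA1–SA3 from now on. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on the game.

## 3 Commitment Through Audits

**Theorem 1 (Open audits implement commitment).** *For every sufficiently small $\varepsilon>0$, there is an open audit that always uses at most*
$$\frac{C}{\varepsilon^2\log(1/\varepsilon)}$$
*samples and has an equilibrium with payoffs $L-\varepsilon$ and $F+O(\varepsilon)$. The leader mixes over a finite number of policies that does not depend on $\varepsilon$. On the equilibrium path, the audit has at most two possible lengths.*

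*Proof Sketch.* If $W<L$, the leader uses $x^*$. The follower is then indifferent among the actions in $J^*$, and these suffice to punish every deviation within $\Delta(S)$.

If $W>L$, the leader almost always uses a policy exponentially close to $x^*$ at which $b$ is strictly optimal. With exponentially small probability she uses one of finitely many decoys. We tune these two small quantities so that, after any short record, the decoys break the follower's near-tie in favor of a fixed action $a\ne b$. After a long record, the evidence prevails.

Stopping early thus punishes policies near $x^*$ and rewards the decoys, while continuing does the opposite. The auditor chooses the stopping probability so that all policies in the leader's support earn nearly $L-\varepsilon$, with a quadratic loss away from them. A linear correction makes them exact global maximizers. See Appendices A.3–A.7. □

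**Theorem 2 (When decoys are necessary).** *If $W<L$, the equilibrium in Theorem 1 can use the single policy $x^*$ and a single on-path audit length. If $W>L$, there is $c>0$ such that, under every audit, every equilibrium with a single policy pays the leader at most $L-c$.*

*Proof Sketch.* A single policy with payoff near $L$ must be near $x^*$. The follower then answers every record of actions from $S$ with an action in $J^*$, so the leader can obtain $W$. See Appendix A.2. □

## 4 The Sample Complexity of Commitment

**Theorem 3 (Optimal audit length).** *For every sufficiently small $\varepsilon>0$, there is an audit with an equilibrium that has payoffs $L-\varepsilon$ and $F+O(\varepsilon)$ and satisfies $\mathbb E[\tau]\le C/\varepsilon$. If $W<L$, this audit can be open.*

*Conversely, take any audit and any equilibrium that pays the leader at least $L-\varepsilon$. Then*
$$\mathbb E[\tau]\ge\frac c\varepsilon,\qquad\text{and if }\tau\le\bar\tau\text{ always, then}\qquad\bar\tau\ge\frac{c}{\varepsilon^2\log(1/\varepsilon)}.$$

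*Proof Sketch.* The audit must punish the intended policy with probability $O(\varepsilon)$, yet this probability must have a slope of order one in the policy. A random walk started at $1$ and absorbed at $0$ or $n\asymp1/\varepsilon$ has both properties, and it lasts $n-1$ steps on average when unbiased.

For the converse, some equilibrium policy has a perturbation of size $O(\varepsilon)$ that must raise the probability of a response other than $b$ from at most $C_1\varepsilon$ to at least $9C_1\varepsilon$. Two change-of-measure inequalities give the two bounds. The converse is proved in Appendix A.2 and the upper bound in Appendices A.3–A.7. □

In particular, Theorem 1 is optimal even among audits that conceal their data.

## 5 Examples and Scope

**A game that requires decoys.** Consider the following payoffs, before rescaling to $[0,1]$.

| | $a'$ | $a$ | $b$ |
|---|---|---|---|
| Exploit | $(1,1)$ | $(6,0)$ | $(6,-2)$ |
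| Restrain | $(0,-1)$ | $(0,0)$ | $(3,1)$ |

Let $p$ be the probability of Restrain. The follower prefers $a'$ on $[0,\frac12]$, $a$ on $[\frac12,\frac23]$ and $b$ on $[\frac23,1]$. The leader's Nash payoff is $1$, while $L=4$ and $W=6$.

A single policy earning more than $3$ needs $p\in[\frac23,1)$. The follower then never plays $a'$, so Exploit earns $6$. Hence no audit gives a single policy more than $3$. Theorem 1 approaches $4$ using decoys with $p<\frac13$. The inequality $W>L$ survives small payoff perturbations.

**Transparency wedges.** Replace each asymmetric Stage-2 game of a two-player PTG by an audit game, and keep the simultaneous payoffs $N_i$. For almost every base game, our equilibria reproduce the wedges $L_i-N_i$ and $F_i-N_i$ up to $O(\varepsilon)$. Their signs determine the pure transparency equilibria (Nguyen et al., 2026, Theorem 1). When the wedges are nonzero, finite open audits therefore reproduce exactly the same pure transparency equilibria.

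**Scope.** The results establish existence. Every Nash equilibrium of the base game survives every audit, because the follower may ignore the report. Our audits depend on the payoffs, and we have not optimized the constants. If $S\ne I$, we use the freedom in condition 3 of Definition 2 after samples outside $S$.

## 6 Conclusion

Sample access to a policy is enough to support the value of mixed commitment between rational players. The optimal number of samples is $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ in the worst case and $\Theta(1/\varepsilon)$ in expectation.

Two questions remain open when $W>L$. We do not know whether an open audit of fixed length always suffices, or how short an open audit can be in expectation.

## A Full Proofs

### A.1 Proof of Lemma 1 and Basic Facts

Let $R_j=\{x:j\in BR(x)\}$. Almost every $B$ is nondegenerate, meaning that $|BR(x)|\le|\operatorname{supp}x|$ for all $x$ (von Stengel, 2002). Fix such a $B$.

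**SA2.** Take a vertex $z$ of $R_j\cap\Delta(S')$, with support $S''$. In the affine hull of $\Delta(S'')$, it is determined by $|S''|-1$ independent ties between $j$ and other actions. Nondegeneracy excludes further ties. A small move within $\Delta(S'')$ therefore breaks all ties in favor of $j$.

**SA1.** There are finitely many pairs $(z,j)$ with $z$ a vertex of $R_j$. Their values $A(z,j)$ are distinct linear forms in $A$, so they are distinct for almost every $A$. This gives uniqueness.

**SA3.** If $x^*$ is pure, SA2 makes $b$ the unique best response near $x^*$. By SA1, $x^*$ is a local, hence global, maximizer of $A(\cdot,b)$. Thus $(x^*,b)$ is a Nash equilibrium.

Otherwise, fix one of the finitely many candidate pairs $(x^*,b)$. For almost every $A$, we have $\max_{i\in S}A(i,b)>A(x^*,b)$. Add a number $t$ to all columns of $A$ other than $b$. Then $W$ is concave and nondecreasing in $t$, with supremum $\max_{i\in S}A(i,b)$. It takes the smaller value $A(x^*,b)$ for at most one $t$. Fubini's theorem finishes the proof. □

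**Lemma 2.** *Under SA1–SA3:*

1. *Some $x^\circ\in\Delta(S)$ has $BR(x^\circ)=\{b\}$.*
2. *$J^*\ne\{b\}$, and some $i^+\in S$ has $A(i^+,b)>L$.*
3. *On a dense open subset of $\Delta(S)$, $B(x,\cdot)$ has a unique maximizer on $J$ and a unique maximizer on $J^*$.*
4. *For $j\ne b$, we have $A(x,j)\le L-c$ on $R_j$. On $R_b$, we have $A(x,b)\le L-c|x-x^*|$.*

*Proof.* Item 1 is an instance of SA2. If $J^*=\{b\}$, then $R_b$ contains a neighborhood of $x^*$ in $\Delta(S)$, contradicting SA1. Thus $x^\circ\ne x^*$ and $A(x^\circ,b)<L$. The column $A(\cdot,b)$ is therefore nonconstant on $S$, which gives item 2.

By SA2, actions that are best responses somewhere in $\Delta(S)$ have distinct columns on $S$. This gives item 3. Item 4 holds at the vertices by SA1 and extends by convexity. □

### A.2 The Converse Parts of Theorems 2 and 3

**Concentration.** Take an equilibrium with leader payoff $v\ge L-\varepsilon$. Let $\bar x_j$ be the mean policy conditional on the follower playing $j$. It is an average of points of $R_j$, so $\bar x_j\in R_j$. Since $v=\sum_j\Pr(j)A(\bar x_j,j)$, Lemma 2(4) gives
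$$v\le L,\qquad\Pr(j\ne b)\le C\varepsilon,\qquad|\mathbb E_\mu x-x^*|\le C\varepsilon.\tag{1}$$
In particular, the follower's payoff is $F+O(\varepsilon)$.

**Single policies.** Suppose that $\mu$ is a point mass at $x$ and $\varepsilon$ is small. By (1), $S\subseteq\operatorname{supp}x$ and $BR(x)\subseteq J^*$. Every report possible under a policy in $\Delta(S)$ then has positive probability under $x$. The follower answers it with an action in $J^*$. Hence some deviation earns at least $W$, which is impossible if $W>L$.

**A critical deviation.** Return to general $\mu$, and let $q(x)=\Pr_x(j\ne b)$. Then $|U(x)-A(x,b)|\le q(x)$ for every $x$. Put $p^*=x^*(i^+)$ and $d=A(i^+,b)-L>0$.

For small $\varepsilon$, (1) gives $\mu\{x:x(i^+)\ge p^*/4\}\ge p^*/4$. By Markov's inequality, there are a constant $C_1$ and a policy $x$ with
$$U(x)=v,\qquad x(i^+)\ge p^*/4,\qquad q(x)\le C_1\varepsilon,\qquad\mathbb E_x\tau\le C_1\mathbb E\tau.$$
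Let $x'=(1-h)x+he_{i^+}$, where $h=20C_1\varepsilon/d$. Since $|A(x,b)-v|\le C_1\varepsilon$, for small $\varepsilon$ we have
$$A(x',b)\ge v-C_1\varepsilon+hd/2=v+9C_1\varepsilon.$$
As $U(x')\le v$, it follows that $q(x')\ge9C_1\varepsilon$.

The likelihood ratio of one sample is $x'(s)/x(s)=1+hu(s)$, where $\mathbb E_xu=0$ and $|u|\le4/p^*$. In particular, $\mathrm{KL}(x\|x')\le Ch^2$.

**Expected length.** We use Lemma 1 of Kaufmann et al. (2016). For mutually absolutely continuous sample laws, an almost surely finite stopping time $\tau$, and an event $E$ determined at $\tau$, it states that
$$\mathbb E_x[\tau]\,\mathrm{KL}(x\|x')\ge\mathrm{kl}\big(\Pr\nolimits_x(E),\Pr\nolimits_{x'}(E)\big),$$
where $\mathrm{kl}$ is binary relative entropy. Take $E=\{j\ne b\}$. Relative entropy dominates squared Hellinger distance, so the right side is at least $(\sqrt{q(x')}-\sqrt{q(x)})^2\ge4C_1\varepsilon$. Thus $\mathbb E\tau\ge c/\varepsilon$.

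**Worst-case length.** Let $Z$ be the likelihood ratio of $\bar\tau$ samples, and let $\lambda=\log(1/(C_1\varepsilon))>1$. Hoeffding's lemma gives
$$\mathbb E_xZ^\lambda\le(\mathbb E_xe^{\lambda hu})^{\bar\tau}\le e^{C\bar\tau\lambda^2h^2}.$$
By Hölder's inequality,
$$9C_1\varepsilon\le q(x')\le(C_1\varepsilon)^{1-1/\lambda}e^{C\bar\tau\lambda h^2}=C_1\varepsilon\,e^{1+C\bar\tau\lambda h^2}.$$
Hence $\bar\tau\ge c/(\lambda h^2)$, as claimed. □

### A.3 Two Tests

Until Appendix A.7, the leader is restricted to $\Delta:=\Delta(S)$. Let $n$ be a large integer. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-200})$ uniformly in the policy.

**Lemma 3 (Rare but sensitive tests).** *For each $Y\ge1$ there is $C_Y$ such that the following holds for all large $n$. Let $y:\Delta\to[-Y,Y]$ be affine with $y(z)=0$. There are a test with output $\Psi\in[0,\frac12]$ and a number $t\in[0,C_Y/n]$ such that $\mathbb E_z\Psi\le t$ and*
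$$\mathbb E_x\Psi\ge t+y(x)-C_Yy(x)^2-\mathrm{negl}\qquad\text{whenever }|y(x)|\le\tfrac18.\tag{2}$$
*The test can be chosen to have either of the following properties:*

*(a) It uses $T_0\le C_Yn^2/\log n$ samples, where $T_0$ depends only on $n$ and $Y$.*

*(b) It always uses at most $C_Yn^3$ samples, and at most $C_Yn$ in expectation under $z$.*

*Proof of (a).* Set $\nu=402$, $T_0=\lceil\nu^2Y^2n^2/\log n\rceil$ and $\lambda=n/T_0$. Thus $\lambda^2T_0Y^2\le(\log n)/\nu^2$, and $\lambda Y\le\frac12$ for large $n$. From samples $s_1,\dots,s_{T_0}$, form
$$\psi=\frac1n\prod_{i=1}^{T_0}\big(1+\lambda y(e_{s_i})\big),\qquad\Psi=\min\{\psi,\tfrac12\},\qquad t=\frac1n.$$
Then $\mathbb E_z\Psi\le\mathbb E_z\psi=t$. Put $\omega=ny(x)$ and $\Sigma=\lambda\sum_iy(e_{s_i})$, so that $\mathbb E_x\Sigma=\omega$. It suffices to show that $\mathbb E_x\Psi\ge(1+\omega)/n-\mathrm{negl}$.

Suppose first that $\omega\le\frac12\log n$. Bernoulli's inequality gives $\mathbb E_x\psi\ge(1+\omega)/n$. By Hoeffding's lemma,
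$$\mathbb E_x\psi^\nu\le n^{-\nu}\exp\big(\nu\omega+\nu^2\lambda^2T_0Y^2/2\big)\le n^{-200}.$$
Truncation therefore costs at most $2^{\nu-1}\mathbb E_x\psi^\nu=\mathrm{negl}$.

Suppose next that $\omega>\frac12\log n$. Then $\lambda^2T_0Y^2\le\omega/4$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we have $\log(n\psi)\ge\Sigma-\omega/4$. Also $\operatorname{Var}\Sigma\le\omega/4$, so Chebyshev's inequality gives $\Sigma\ge3\omega/4$ with probability at least $\frac12$. For large $n$ and $y(x)\le\frac18$, this yields
$$\mathbb E_x\Psi\ge\min\Big\{\frac{e^{\omega/2}}{2n},\frac14\Big\}\ge\frac{1+\omega}n.$$

*Proof of (b).* Start a walk at $1$, with absorbing states $0$ and $n$. After sample $s$, step up with probability $\frac12+y(e_s)/(4Y)$, and otherwise step down. Put $u=y(x)/(2Y)$ and $\phi=(1-u)/(1+u)$. The probability of absorption at $n$ is
$$\frac1{1+\phi+\dots+\phi^{n-1}}\ \ge\ \frac1n+\frac{n-1}{2n}(1-\phi)=:Q(u).$$
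After clearing denominators, this inequality is the sum of $1+\phi^n\ge\phi^i+\phi^{n-i}$ over $1\le i<n$. Equality holds at $u=0$.

Run $R=\lceil8Y\rceil$ independent walks. Some walk reaches $n$ with probability at least $G(u)=1-(1-Q(u))^R$, again with equality at $0$. We have $G(0)\le R/n$ and $G'(0)=R(1-1/n)^R$. Moreover, $G''$ is bounded on $[-\frac12,\frac12]$ uniformly in $n$.

Set $\sigma=G'(0)/(2Y)$, which is at least $2$ for large $n$. Output $\Psi=1/\sigma$ if some walk reaches $n$, and $0$ otherwise. Taylor's theorem gives (2) with $t=G(0)/\sigma$. Under $z$, each walk lasts $n-1$ steps on average.

From any state, the expected absorption time is at most $n^2$. Indeed, for $u\ge0$ the squared position grows by at least $1$ per step in expectation, and the other case is symmetric. Abandoning each walk after $n^3$ steps thus lowers $\mathbb E_x\Psi$ by at most $R\,2^{-\lfloor n/2\rfloor}$, which is negligible. □

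### A.4 The Construction

Let $v=L-\varepsilon$ and $n=\lceil K/\varepsilon\rceil$, where the constant $K$ is chosen below. We first define the leader's policies $z_0,\dots,z_m$. We also define a finite open cover of $\Delta$, independent of $\varepsilon$, in which each set carries a follower action as its *label*. For some $g>0$, the cover will satisfy
$$A(x,j)<L-g\quad\text{for every }x\text{ in a set labelled }j.\tag{3}$$

**Case I: $W<L$.** Let $m=0$ and $z_0=x^*$, and fix $a\in J^*\setminus\{b\}$. Take $g=(L-W)/2$. The sets $\{x:A(x,j)<L-g\}$, labelled by $j\in J^*$, cover $\Delta$.

**Case II: $W>L$.** By Lemma 2(3), there is $z_1$ in the relative interior of $\Delta$ such that:

- $A(z_1,j)>L$ for every $j\in J^*$;
- $B(z_1,\cdot)$ has a unique maximizer on $J$, and a unique maximizer $a$ on $J^*$.

Moving slightly from $x^*$ toward $z_1$ makes $a$ the best response. If $a=b$, this would give the leader more than $L$. Hence $a\ne b$.

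The compact set $H=\{x\in\Delta:A(x,a)\ge L\}$ therefore excludes $x^*$. By SA1 and the closed graph of $BR$, there are $r,g>0$ such that
$$\operatorname{dist}(x,H)\le r,\quad|x'-x|\le r,\quad j\in BR(x')\quad\Longrightarrow\quad A(x,j)<L-g.\tag{4}$$
By Pinsker's inequality, choose $\eta>0$ so that $\mathrm{KL}(x\|z)\le2\eta$ implies $|x-z|\le r/2$.

Consider the relatively interior points $z$ that satisfy $A(z,a)>L$ and have a unique best response. They are dense in $H$. Their open neighborhoods $O(z)=\{x:\mathrm{KL}(x\|z)<\eta\}$ cover $H$, because $\mathrm{KL}(x\|z)\to0$ as $z\to x$. Choose distinct such points $z_1,\dots,z_m$, including the original $z_1$, whose neighborhoods cover $H$. These are the *decoys*.

Label $O(z_k)$ by the best response to $z_k$. Decrease $g$ so that $\{x:A(x,a)<L-g\}$ contains the compact remainder of $\Delta$, and add this set with label $a$. Property (3) follows from (4).

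For a number $0<\delta\le n^{-4}$ specified below, put
$$z_0=x^*+\delta^2(x^\circ-x^*).$$
The leader plays $z_k$ with probability proportional to $w_k$, where $w_0=1$, $w_1=\delta$, and $w_k=\delta^2$ for $k\ge2$.

**Local lotteries.** In both cases, set $(j_0^+,j_0^-)=(b,a)$. For $k\ge1$, set $j_k^+=a$ and let $j_k^-$ be the best response to $z_k$. By (3), $j_k^-\ne a$ for $k\ge1$. Define
$$D_k(x)=A(x,j_k^+)-A(x,j_k^-),\qquad\beta_k(x)=\frac{A(x,j_k^+)-v}{D_k(x)}.$$
If the follower plays $j_k^-$ with probability $P$ and $j_k^+$ otherwise, the leader earns
$$v-D_k(x)\big(P-\beta_k(x)\big).\tag{5}$$

On a ball of constant radius $\rho_0$ about $z_k$, we have $D_k\ge c$, and the first two derivatives of $\beta_k$ are bounded uniformly in $\varepsilon$. For small $\varepsilon$,
$$\varepsilon/2\le\beta_0(z_0)\le C\varepsilon,\qquad c\le\beta_k(z_k)\le1-c\quad(k\ge1).$$
Let $y_k(x)=\nabla\beta_k(z_k)\cdot(x-z_k)$, and fix a constant $Y\ge1$ that bounds every $|y_k|$ on $\Delta$. Choose a constant $\kappa$ such that, whenever $|x-z_k|\le\rho_0$,
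$$\beta_k(z_k)+y_k(x)-C_Yy_k(x)^2+\kappa|x-z_k|^2\ \ge\ \beta_k(x)+|x-z_k|^2.\tag{6}$$
Set $K=2(C_Y+2\kappa+1)$.

The following procedure uses small constants $\zeta\le\rho$ and correction vectors $\theta_0,\dots,\theta_m\in\mathbb R^S$.

**Algorithm 1** VERDICT($\theta$)

1. Draw $n$ samples, with empirical distribution $\hat x$. Put $X_k=|\hat x-z_k|^2-(1-|\hat x|^2)/(n-1)$.
2. If $|\hat x-z_k|\le\rho$ for some $k$, enter *branch $k$*:
   - If $k=0$, run a test of Lemma 3 for $(y_0,z_0)$ on fresh samples, and set $P_0=\beta_0(z_0)+\Psi-t+\kappa X_0$.
   - If $k\ge1$, set $P_k=\beta_k(z_k)+y_k(\hat x)+\kappa X_k$.
   - Return $j_k^-$ with probability $P_k+\theta_k\cdot\hat x$, and $j_k^+$ otherwise.
3. If no branch is entered, return the label of a set in the cover that contains every point of $\Delta$ within $\zeta$ of $\hat x$.

The multinomial variance formula gives $\mathbb E_xX_k=|x-z_k|^2$. The choice of $K$ gives $P_0\ge1/n$.

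Take $\rho\le\rho_0/2$ small enough that the balls of radius $2\rho$ about the $z_k$ are disjoint and $|y_0|\le\frac18$ on the ball about $z_0$. Require also that $P_0\le\frac34$ and $P_k\in[c,1-c]$ for $k\ge1$, in their respective branches. Take $\zeta$ below a Lebesgue number of the cover. The procedure is then well defined for $\|\theta\|_\infty\le1/n$.

**From verdicts to audits.** Each audit below reports a recommended action, and the follower's strategy is to play it. With test (a), we always draw $T=n+T_0$ samples, whether or not Algorithm 1 uses them all.

- **Direct audit.** Recommend the verdict. In Case I, use either test and publish all samples. In Case II, use test (b), take $\delta=n^{-4}$, and publish only the recommendation.
- **Two-stage audit** (Case II). Use test (a). Fix a constant $M$ such that all coordinates of all $z_k$ are at least $1/M$, and take $\delta=(2M)^{-T}$. If the verdict is $a$, stop at $T$ samples. Otherwise continue to $\Lambda T$ samples. Publish all samples, and recommend a best response to the posterior mean, breaking ties by a fixed rule.

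Given the samples, the audit's decisions do not depend on the policy. In an open audit, the posterior weight of $z_k$ is therefore proportional to $w_k\prod_iz_k(s_i)$, whatever $\theta$ is.

**Lemma 4 (Audit length controls the response).** *There are constants $\Lambda\in\mathbb N$ and $\rho_1>0$, independent of $\rho$, such that the following holds in the two-stage audit for large $n$. After any $T$ samples, the unique best response is $a$. After $\Lambda T$ samples from $x$, except with probability $O(e^{-cn})$, every best response $j$ satisfies:*

1. *$j=b$ if $|x-z_0|\le\rho_1$;*
2. *$j=j_k^-$ if $|x-z_k|\le\rho_1$ and $k\ge1$;*
3. *$A(x,j)<L-g$ if $x\in O(z_k)$ for some $k\ge1$.*

*Proof.* Let $o_k$ be the posterior odds of $z_k$ against $z_0$. The posterior mean $\bar x$ satisfies
$$\Big(\sum_{k\ge0}o_k\Big)(\bar x-x^*)=\delta^2(x^\circ-x^*)+\sum_{k\ge1}o_k(z_k-x^*).\tag{7}$$
After any $T$ samples,
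$$2^T\delta^2=\delta M^{-T}\le o_1\le\delta M^T=2^{-T},\qquad o_k/o_1\le2^{-T}\quad(k\ge2).$$
Thus $\bar x-x^*$ is a vanishing positive multiple of $z_1-x^*+O(2^{-T})$. Near $x^*$, only actions in $J^*$ can be optimal, and they are tied at $x^*$. The unique best response is therefore $a$.

The $z_k$ stay separated from each other and from the boundary of $\Delta$. Hence there are constants $\rho_1>0$ and $\gamma\in(0,\eta]$ such that $|x-z_k|\le\rho_1$ implies
$$\mathrm{KL}(x\|z_{k'})\ge\mathrm{KL}(x\|z_k)+\gamma\tag{8}$$
for all $k'\ne k$. Take $\Lambda\ge\max\{2,10\log(2M)/\gamma\}$.

Now draw $\Lambda T$ samples from any $x\in\Delta$. By Hoeffding's inequality, except with probability $O(e^{-cn})$, every pair $(k,k')$ that satisfies (8) has
$$o_{k'}/o_k\le\delta^{-2}e^{-\gamma\Lambda T/2}\le\delta^3.$$

In item 1, (7) then makes $\bar x-x^*$ a vanishing positive multiple of $x^\circ-x^*+O(\delta)$. So the best response is $b$.

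In item 2, $\bar x=z_k+O(\delta^3)$, and the best response to $z_k$ is unique.

In item 3, the policies $z_{k'}$ with $\mathrm{KL}(x\|z_{k'})\ge2\eta$ have total posterior mass $O(\delta^3)$. All the others lie within $r/2$ of $x$. Hence $|\bar x-x|\le r$, and (4) applies. □

For the two-stage audit, we also require $2\rho\le\rho_1$.

### A.5 The Leader's Incentives

Fix either audit. Let $U_\theta(x)$ be the leader's payoff when recommendations are followed, and put $d(x)=\min_k|x-z_k|$.

**Lemma 5 (Approximate optimality).** *For a sufficiently small constant $\zeta$ and all large $n$,*
$$U_0(x)\le v-c\,d(x)^2+\mathrm{negl}\quad\text{on }\Delta,\qquad U_0(z_k)=v+\mathrm{negl}.$$

*Proof.* Consider the direct audit first.

Suppose that $|x-z_k|\le\rho/2$. Branch $k$ is entered except with exponentially small probability. The formula for $P_k$ is bounded even outside that branch, so (5) gives
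$$U_0(x)=v-D_k(x)\big(\mathbb E_xP_k-\beta_k(x)\big)+\mathrm{negl}.$$
By unbiasedness, (2) and (6), we have $\mathbb E_xP_k-\beta_k(x)\ge|x-z_k|^2-\mathrm{negl}$. At $x=z_k$ this difference is negligible; for $k=0$, this uses $\mathbb E_{z_0}\Psi\le t$.

Suppose instead that $d(x)>\rho/2$. Except with exponentially small probability, $|\hat x-x|\le\zeta$. Condition on such an $\hat x$. If no branch is entered, (3) bounds the payoff by $L-g\le v-g/2$.

If branch $k$ is entered, then $|x-z_k|\le2\rho$. The conditional mean of $P_k$ is at least the left side of (6) minus $C\zeta+o(1)$. For small $\zeta$, it is therefore at least $\beta_k(x)+\rho^2/8$. In either event the payoff is at most $v-c$, which suffices because $d$ is bounded.

For the two-stage audit, generate all $\Lambda T$ samples in advance and discard the exceptional event of Lemma 4. In each branch considered above, $|x-z_k|\le\rho_1$, so the recommendation equals the verdict. In Step 3 of Algorithm 1, the label $a$ is also recommended. Any other label implies that $x\in O(z_k)$ for some $k$, and Lemma 4(3) bounds the payoff by $L-g$. The same estimates follow. □

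**Lemma 6 (Exact optimality).** *For all large $n$, there is $\theta=O(n^{-42})$ such that $U_\theta\le v$ on $\Delta$, with equality at every $z_k$.*

*Proof.* The correction enters only through one probability, so
$$U_\theta=U_0+\sum_{k,i}\theta_{k,i}\Phi_{k,i},\qquad\Phi_{k,i}(x)=\mathbb E_x\Big[\mathbf 1\{\text{branch }k\}\,\hat x_i\big(A(x,J_k^-)-A(x,J_k^+)\big)\Big].$$
Here $J_k^\pm$ is the recommendation that verdict $j_k^\pm$ would produce. As in Lemma 5, for $|x-z_{k'}|\le\rho/2$,
$$\Phi_{k,i}(x)=-\mathbf 1\{k=k'\}\,D_k(x)\,x_i+\mathrm{negl}.\tag{9}$$

**Derivative bounds.** Each of $U_0$ and $\Phi_{k,i}$ is the expectation of a function, bounded by $1$, of at most $n^4$ independent samples from $x$. One of these samples represents the leader's realized action. Differentiating the product measure shows that derivatives of order $p\le3$ along $\Delta$ are $O(n^{4p})$.

Take finite differences with step $h=n^{-50}$ in a unit direction $u$ tangent to $\Delta$. A first difference approximates the first derivative within $O(n^{-42})$. A central second difference approximates the second derivative within $O(n^{-38})$. Negligible errors in function values contribute $O(n^{-100})$ to either. Applying Lemma 5 at $z_k$ and $z_k\pm hu$ gives
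$$\nabla U_0(z_k)=O(n^{-42}),\qquad\partial_u^2U_0(z_k)\le-c.\tag{10}$$
Likewise, (9) holds for gradients at $z_{k'}$, with error $O(n^{-42})$.

**The correction.** Map $\theta$ to the values and tangential gradients of $\sum\theta_{k,i}\Phi_{k,i}$ at $z_0,\dots,z_m$. This is a square linear map of dimension $(m+1)|S|$.

By (9), it is within $o(1)$ of a block-diagonal map. Block $k$ sends $\theta_k$ to the value and gradient of $-D_k(x)(\theta_k\cdot x)$ at $z_k$. Each block has a bounded inverse, because $\theta_k\cdot x$ ranges over all affine functions on $\Delta$ and $D_k(z_k)\ge c$. Hence some $\theta=O(n^{-42})$ gives
$$U_\theta(z_k)=v,\qquad\nabla U_\theta(z_k)=0\qquad\text{for all }k.$$

**Global optimality.** If $|x-z_k|\le n^{-13}$, then (10) and the derivative bounds give
$$\partial_u^2U_\theta(x)\le-c+O(n^{12}n^{-13})+O(n^8n^{-42})<0.$$
So $U_\theta\le v$ on these balls. Outside them, Lemma 5 gives $U_\theta\le v-cn^{-26}+O(n^{-42})<v$. □

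### A.6 The Follower's Incentives and the Audit Length

Fix $\theta$ from Lemma 6. In Case I, the posterior is always $x^*$ and every recommendation lies in $J^*$. In the two-stage audit, recommendations are best responses by definition.

It remains to treat the direct audit in Case II, where $\delta=n^{-4}$. For each recommendation $j$ and each $j'\ne j$, we need
$$\sum_kw_k\Pr\nolimits_{z_k}(j)\,\big(B(z_k,j)-B(z_k,j')\big)\ge0.\tag{11}$$
Under $z_0$, action $a$ is recommended with probability at least $c/n$, and $b$ with probability at least $c$. Under a decoy $z_k$, each of $a$ and $j_k^-$ has probability at least $c$. All other recommendations have exponentially small probability.

- **$j=a$ and $j'\notin J^*$.** The term $k=0$ is at least $c/n$, and the others are $O(\delta)$.
- **$j=a$ and $j'\in J^*$.** The term $k=1$ is at least $c\delta$, by the definition of $a$. The others are $O(\delta^2)$. For $k=0$, this is because $a$ and $j'$ tie at $x^*$.
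- **$j\ne a$.** Then $j$ is the unique best response to at least one $z_k$. Each such term is at least $c\delta^2$. Every other term is exponentially small.

Thus (11) holds for large $n$.

With test (a), the length is $T$ or $\Lambda T$, which is $O(n^2/\log n)$. With test (b), the expected length under $z_0$ is at most $n+C_Yn$. Under a decoy it is $n+o(1)$, since branch $0$ has exponentially small probability. These are the claimed bounds, because $n=\Theta(1/\varepsilon)$.

### A.7 Policies Outside the Support

We now remove the restriction to $\Delta(S)$. Let $J_+$ be the set of actions that are best responses somewhere in $\Delta(I)$. By SA2, each is a best response to a full-support policy. All recommendations so far lie in $J_+$.

For every $x\in\Delta(I)$, we have $\min_{j\in J_+}A(x,j)<L$: use a best response if $x\ne x^*$, and use $a$ at $x^*$. By compactness, this minimum is at most $L-3g'$ for some $g'>0$.

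An *alarm* draws a constant number of fresh samples and recommends the action in $J_+$ that minimizes the leader's empirical payoff. With enough samples, her expected payoff after an alarm is at most $L-2g'\le v-g'$, whatever her policy.

Let $K'=\lceil3/g'\rceil\le n$, and let $\bar\tau$ be the maximum length of the restricted audit. The final audit passes samples in $S$ to the restricted audit and skips the others. It raises an *early alarm* if any of its first $K'$ draws is outside $S$. It raises a *late alarm* if the restricted audit is unfinished after $2\bar\tau$ draws. An open audit publishes the skipped samples as well.

On $\Delta(S)$ nothing changes. Conditions 2 and 3 of Definition 2 therefore hold, and the maximum length is $2\bar\tau+O(1)$.

Write an arbitrary policy as $x=(1-\alpha)x'+\alpha x''$, where $x'\in\Delta(S)$ and $x''$ is supported outside $S$. If $\alpha=1$, an early alarm is certain. Otherwise it is avoided with probability $p=(1-\alpha)^{K'}$.

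Condition on avoiding it. The retained samples are still independent with law $x'$, so the restricted audit's recommendation would give the leader at most $v+\alpha$. A late alarm requires more than $\bar\tau$ skipped draws among $2\bar\tau$, which has probability at most $2\alpha$ by Markov's inequality. Hence
$$U(x)\le(1-p)(v-g')+p(v+3\alpha)\le v,$$
where the last step uses $1-p\ge K'\alpha p$.

Every $z_k$ is therefore optimal among all policies and earns exactly $L-\varepsilon$. By (1), the follower earns $F+O(\varepsilon)$.

With test (a), the direct audit in Case I and the two-stage audit in Case II prove Theorem 1 and the first part of Theorem 2. With test (b), the direct audit proves the upper bound of Theorem 3. □
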